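# The Time Needed for Exponential Label Savings with Linear Separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasgupta's splitting algorithm can use far fewer labels than disagreement-based active learning, and Hsu asked whether it can be made tractable. We answer this for noise-free linear separators in $\mathbb R^d$ when informative points are not rare. Suppose that at every scale $\Delta\ge\epsilon/32$, splitting index $\rho$ is attained on probability mass $\Delta/K$, and let $L=\lceil (dK/\rho)\log_2(2/\epsilon)\rceil$. We give a learner, based on linear programming, that reaches error $\epsilon$ with $O((d/\rho)\log L\log(1/\epsilon))$ labels in time $L^{O(d)}\mathrm{poly}(1/\epsilon)$, up to a polynomial in the bit length. Under the randomized exponential time hypothesis, the exponent is nearly optimal: for every $\gamma\in(0,1)$, a learner running in time $2^{d^{1-\gamma}}\mathrm{poly}(1/\epsilon)$ needs $\Omega(1/\epsilon)$ labels on some such distributions where $\mathrm{polylog}(1/\epsilon)$ labels suffice.

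# Chapter 1. Introduction

We describe the computational question raised by aggressive active learning and summarize our answer.

## 1.1 Conservative and Aggressive Learners

The CAL algorithm [CAL94] requests a label whenever the hypotheses consistent with earlier labels disagree about it. For linear separators this test is a linear program, so CAL runs in polynomial time. Its label complexity is controlled by the disagreement coefficient $\theta$ [Han07, Hsu10].

The splitting algorithm [Das05] is more selective. It waits for a point that removes a fraction $\rho$ of the remaining pairs of distant hypotheses, whichever label the point has. It needs only $\tilde O(d/\rho)$ labels. However, it manipulates a cover of the whole hypothesis class, which can have $(1/\epsilon)^{\Omega(d)}$ members.

Hsu's dissertation leaves two questions about these methods open [Hsu10, Sections 2.2.5 and 2.3.2]. Can splitting be made tractable, as CAL can? And must label complexity depend on $\theta$ at all? We study both questions for linear separators without noise. Passive learning is easy in this setting, so any computational obstacle comes from choosing the queries.

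## 1.2 A Motivating Example

Suppose the data lie in $N\approx1/\epsilon$ clusters, and the labels seen so far are all negative. In every cluster, some consistent separator labels a few points positive. In only one cluster can a consistent separator label enough points positive to matter at accuracy $\epsilon$.

CAL samples all the clusters, since all lie in the region of disagreement. A learner with unlimited time identifies the important cluster from the unlabeled data and samples only there. We will arrange that identifying this cluster amounts to finding the satisfiable member of a list of $N$ Boolean circuits.

The construction must also make *every other* linear separator easy to learn. This requires additional informative points, which must reveal nothing about the important cluster.

## 1.3 Literature Review

Efficient aggressive learners are known for special distributions, such as the uniform distribution on the sphere [FSST97, BBZ07].

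For arbitrary data, Gonen, Sabato, and Shalev-Shwartz [GSS13] efficiently approximate the number of queries needed to label a pool *exactly*, within a factor depending on the dimension and margin. That benchmark can be far larger than the cost of reaching error $\epsilon$, as in the example above. Tosh and Dasgupta [TD17] give a version of splitting that is efficient when one can sample a prior restricted to the version space. Its guarantee is relative to that prior, whereas ours concerns every target. Other methods that improve on disagreement-based sampling enumerate hypotheses [ZC14] or call an error minimization oracle [KZJJ21]. Such an oracle is NP-hard to implement for linear separators.

For an explicitly listed class $\mathcal H$, finding an optimal query strategy is NP-hard [HR76], but greedy selection loses only a factor $O(\log|\mathcal H|)$ [Das04]. Lower bounds for Gaussian data [DKM24] arise because a small pool lacks informative points. In our hard instances, a pool of size $\mathrm{poly}(d)/\epsilon$ contains all the points that are needed.

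## 1.4 Summary of Contributions

All results concern noise-free linear separators. We call a distribution $(\rho,K)$-*regular* if, at each relevant scale $\Delta$, splitting index $\rho$ is attained on mass $\Delta/K$ (Definition 1.2). Write
$$L:=\lceil (dK/\rho)\log_2(2/\epsilon)\rceil .$$

In Chapter 2, we implement splitting with $L^{O(d)}/\epsilon$ linear programs on regular distributions (Theorem 2.1). The accuracy enters the base of the exponential only through $\log(1/\epsilon)$. The same analysis shows that regularity forces $\theta\le L^{O(d)}$ (Corollary 2.1).

In Chapters 3 and 4, we construct regular distributions with $1/\rho=O(d^2)$ and $K=O(d^5)$ on which efficient learners fail.

- Under the randomized exponential time hypothesis, any learner running in time $2^{d^{1-\gamma}}\mathrm{poly}(1/\epsilon)$ needs $\Omega(1/\epsilon)$ labels at $\epsilon\approx2^{-d^{1-\gamma}}$ (Theorem 4.1). With more time, $\mathrm{polylog}(1/\epsilon)$ labels suffice.
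- If $\mathrm{NP}\ne\mathrm{RP}$, no polynomial-time learner achieves $\mathrm{poly}(d)\,(1/\epsilon)^{1-\gamma}$ labels on these distributions (Theorem 4.2).

Together these results locate a threshold in the dimension. Consider regular distributions with $1/\rho$ and $K$ polylogarithmic in $1/\epsilon$. When $d=O(\log(1/\epsilon)/\log\log(1/\epsilon))$, a polynomial-time learner needs only $\mathrm{polylog}(1/\epsilon)$ labels. When $d\approx\log^{1+\gamma}(1/\epsilon)$, the hypothesis above implies that it needs $\Omega(1/\epsilon)$ labels in the worst case. This is within logarithmic factors of passive learning.

## 1.5 Learning Framework

Let $\mathcal H$ consist of the classifiers $h(x)=\operatorname{sgn}(v\cdot x-b)$ on $\mathbb R^d$, where $(v,b)\ne0$ and $\operatorname{sgn}(0)=+1$. For a distribution $\mathcal D$ on $\mathbb R^d$, put
$$\operatorname{dist}(h,h'):=\Pr_{X\sim\mathcal D}(h(X)\ne h'(X)).$$
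The disagreement coefficient of $g\in\mathcal H$ at accuracy $\epsilon$ is
$$\theta(g):=\sup_{r\ge\epsilon}\frac{\Pr(\exists h:\operatorname{dist}(h,g)\le r,\ h(X)\ne g(X))}{r}\le\frac1\epsilon .$$

A learner draws points from $\mathcal D$ and may request their labels under an unknown $h^*\in\mathcal H$. It *learns* $\mathcal D$ to accuracy $\epsilon\in(0,1/2]$ if, for every $h^*$, its output is within distance $\epsilon$ of $h^*$ with probability at least $2/3$. The output need not belong to $\mathcal H$. The learner's *budget* is the maximum number of labels it requests.

**Definition 1.1** ([Das05]). An *edge* is a pair of hypotheses, and its *length* is their distance. A labeled point *removes* an edge if either endpoint misclassifies it. A point *$\rho$-splits* a finite edge set $Q$ if each of its two possible labels removes at least $\rho|Q|$ edges.

**Definition 1.2.** Let $0<\rho\le1\le K$. The distribution $\mathcal D$ is *$(\rho,K)$-regular down to $\epsilon_0$* if, for every $\Delta\ge\epsilon_0$ and every finite nonempty set $Q$ of edges longer than $\Delta$,
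$$\Pr(X\ \rho\text{-splits}\ Q)\ge\Delta/K .$$

In the terminology of [Das05], $\mathcal H$ is $(\rho,\Delta,\Delta/K)$-splittable for all $\Delta\ge\epsilon_0$.

# Chapter 2. Splitting with Linear Programs

We show that regularity limits the number of separators near any given one, and use this to implement splitting.

## 2.1 Introduction

Once a learner has a hypothesis of error $\Delta$, it only needs a cover of the ball of radius $\Delta$ around that hypothesis. Without further assumptions, this cover can still have size $(1/\Delta)^{\Omega(d)}$. We show that regularity and convexity together make its size $L^{O(d)}$.

Throughout this chapter, $\mathcal D$ is $(\rho,K)$-regular down to $\epsilon/32$. Note that $L\ge2$. All implicit constants are universal.

Write $w=(v,b)$ and $\bar x=(x,-1)$, so that $h_w(x)=\operatorname{sgn}(w\cdot\bar x)$. Any labeling of a finite set by a member of $\mathcal H$ can be realized *strictly*, with no point on the boundary, by decreasing $b$ slightly.

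## 2.2 Algorithm

For a sample $Z$, let $\operatorname{dist}_Z$ denote empirical distance. Let $B$ be a sufficiently large universal constant.

> **Algorithm 2.1 (Local Splitting)**
>
> Initialize: any $g_0\in\mathcal H$, and $T:=\lceil\log_2(1/\epsilon)\rceil$.
>
> For $t=0,\dots,T-1$, with $\Delta:=2^{-t}$ and $\alpha:=\Delta/L^B$:
>
> 1. Draw an unlabeled sample $Z$ of the size given by Lemma A.1 for accuracy $\alpha$ and failure probability $1/(100T)$.
> 2. List the linear labelings of $Z$ within empirical distance $3\Delta$ of $g_t$. Let $F$ contain one separator for each.
> 3. Let $Q$ be the set of pairs in $F$ at empirical distance greater than $\Delta/8$.
> 4. While $Q\ne\emptyset$: draw points until one $\rho$-splits $Q$, and request its label. Delete the inconsistent members of $F$ and their edges.
> 5. Let $g_{t+1}$ be any remaining member of $F$. If there is none, fail.
>
> Return: $g_T$.

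Step 2 is a breadth-first search from the labeling of $g_t$. A move flips the label of one point of $Z$, together with its duplicates. A linear program tests whether the result is realizable.

This search reaches every required labeling. To see this, join strict realizations of the starting and desired labelings by a segment. Distinct points give distinct hyperplanes $\bar x^\perp$, so after a small perturbation the segment crosses these hyperplanes one at a time. It crosses each at most once. The empirical distance from $g_t$ therefore increases monotonically along it.

## 2.3 The Neighborhood of a Separator

Let $\mathcal A$ be the family of Boolean combinations of at most three open or closed half-spaces.

**Lemma 2.1.** *There is a universal constant $a$ such that, for every $g\in\mathcal H$ and $r\ge\epsilon$, there is a collection of $L^{O(d)}$ regions with the following properties.*

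1. *Each region is a union of at most $d+1$ members of $\mathcal A$, each of probability at most $L^ar$.*
2. *If $\operatorname{dist}(h,g)\le r$ and $Z$ is finite, then $\{x\in Z:h(x)\ne g(x)\}$ lies in a single region.*

*Proof.* Put $R:=L^ar$. If $R\ge1$, use the whole space as the only region. Otherwise, put $\tau:=R/K\ge\epsilon$, and call a hypothesis *far* if its distance from $g$ exceeds $R$.

*Step 1: a distribution that detects far hypotheses.* Let $J:=L^{a_1}$ for an integer constant $a_1$. By Lemma A.2, there is a set $F_0$ of far hypotheses that covers all far hypotheses to within $\tau/(2J)$, with
$$\rho^{-1}\ln(1+|F_0|)=O\big((d/\rho)\ln(4dJ/\epsilon)\big)=O(a_1L^2).$$
Fix $a_1$ large enough that this is less than $J$.

Start with the edges $\{g,f\}$ for $f\in F_0$, and repeat the following $J$ times. Draw a point from $\mathcal D$ conditioned on $\rho$-splitting the current edges, label it by $g$, and delete the edges that it removes. Once no edges remain, draw from $\mathcal D$ itself.

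Since $|F_0|(1-\rho)^J<1$, each $f\in F_0$ disagrees with $g$ on one of the $J$ points. Let $\mu$ be the distribution of a uniformly chosen point of this random sequence. Then $\mu(f\ne g)\ge1/J$ for each $f\in F_0$. By regularity, $\mu$ has density at most $1/\tau$ with respect to $\mathcal D$. Taking $a:=a_1+6$ gives
$$\mu(h\ne g)\ge\frac1{2J}\ \text{ if $h$ is far},\qquad \mu(h\ne g)\le\frac r\tau\le\frac1{32J}\ \text{ if }\operatorname{dist}(h,g)\le r .$$

Apply Lemma A.1 to $\mu$ with accuracy $1/(32J)$, and fix a sample $S$ of size $L^{O(1)}$ that satisfies its conclusion. If $\operatorname{dist}(h,g)\le r$, then $\operatorname{dist}_S(h,g)\le3/(32J)$. Any $h'$ that agrees with $h$ on $S$ then has $\mu(h'\ne g)\le7/(32J)$, so it is not far. Thus
$$\operatorname{dist}(h,g)\le r\ \text{ and }\ h'|_S=h|_S\quad\Longrightarrow\quad\operatorname{dist}(h',g)\le R. \tag{2.1}$$

*Step 2: a cone with few constraints.* Take $h$ and $Z$ as in property 2. Choose $w$ that strictly realizes $h$ on $S\cup Z$ and has no zero coordinate. Let $\mathcal C_0$ be the cone of vectors $u$ in the closed orthant of $w$ that satisfy $h(x)\,u\cdot\bar x\ge0$ for all $x\in S$. It has $|S|+d+1$ defining inequalities. As $h$ and $Z$ vary, at most $2^{d+1}(|S|+1)^{d+1}$ such cones arise.

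For $u\in\mathcal C_0$, define
$$A(u):=\{x:g(x)\,u\cdot\bar x<0\}\in\mathcal A .$$
For every $s>0$, the vector $u+sw$ realizes $h$ on $S$, so its classifier is within $R$ of $g$ by (2.1). Each $x\in A(u)$ is a point of disagreement between this classifier and $g$ for all small $s$. Fatou's lemma gives $\Pr(A(u))\le R$.

*Step 3: a short description of $w$.* In each nonzero face $\mathcal C$ of $\mathcal C_0$, including $\mathcal C_0$ itself, fix a nonzero vector $u(\mathcal C)$. Begin with $\mathcal C=\mathcal C_0$ and the vector $w$.

Subtract from the current vector the largest multiple of $u(\mathcal C)$ that keeps it in $\mathcal C$. This multiple is finite because $\mathcal C$ lies in an orthant. Some inequality that is strict at $u(\mathcal C)$ is now tight. Replace $\mathcal C$ by its intersection with that hyperplane, which lowers its dimension, and repeat.

After at most $d+1$ steps the cone is $\{0\}$. Hence $w$ is a nonnegative combination of at most $d+1$ vectors $u_i\in\mathcal C_0$. These vectors are determined by $\mathcal C_0$ and the sequence of inequalities chosen, so there are only $L^{O(d)}$ possible lists.

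Assign the region $\bigcup_iA(u_i)$ to each list. If $x\in Z$ and $h(x)\ne g(x)$, then $g(x)\,w\cdot\bar x<0$. Therefore $x\in A(u_i)$ for some $i$. □

Taking $Z$ to be a single point and summing over the regions gives the following.

**Corollary 2.1.** *If $\mathcal D$ is $(\rho,K)$-regular down to $\epsilon/32$, then $\theta(g)\le L^{O(d)}$ for every linear separator $g$.*

## 2.4 Correctness and Label Complexity Analysis

**Theorem 2.1.** *Suppose $\mathcal D$ is $(\rho,K)$-regular down to $\epsilon/32$, and Algorithm 2.1 is given $\rho$, $K$, and $\epsilon$. For every $h^*\in\mathcal H$, with probability at least $9/10$, it returns a separator within distance $\epsilon$ of $h^*$ using*
$$O\Big(\frac d\rho\cdot\log L\cdot\log\frac1\epsilon\Big)$$
*labels, $L^{O(1)}/\epsilon$ unlabeled points, and $L^{O(d)}/\epsilon$ linear programs. Its running time is $L^{O(d)}$ times a polynomial in $1/\epsilon$ and the bit length of the points drawn.*

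*Proof.* We maintain $\operatorname{dist}(g_t,h^*)\le2^{-t}$, which holds for $t=0$. Consider a phase in which this holds and $Z$ satisfies the conclusion of Lemma A.1. The latter condition fails in some phase with probability at most $1/100$. Note that $\Delta>\epsilon$ and $\alpha\le\Delta/16$.

*The size of $F$.* Every member of $F$ is within $6\Delta+\alpha\le7\Delta$ of $g_t$. Apply Lemma 2.1 with $r=7\Delta$. For large $B$, we have $\Delta|Z|\le L^{2B}$, and each region contains at most
$$(d+1)(14L^a\Delta+\alpha)|Z|\le L^{3B}$$
points of $Z$. Each labeling in $F$ agrees with $g_t$ outside one region. Sauer's lemma now gives
$$|F|\le L^{O(d)}(L^{3B}+1)^{d+1}\le L^{7Bd}.$$
Each query removes a fraction $\rho$ of the edges. The phase therefore makes at most $q:=1+14Bd\rho^{-1}\ln L$ queries.

*Availability of queries.* Every edge of $Q$ has length greater than $(\Delta/8-\alpha)/2\ge\Delta/32$. Each queried point is thus drawn from $\mathcal D$ conditioned on a set of probability at least $\Delta/(32K)$.

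*Survival of a good hypothesis.* Since $\operatorname{dist}_Z(g_t,h^*)\le2\Delta+\alpha\le3\Delta$, some $f^*\in F$ agrees with $h^*$ on $Z$. It satisfies $\operatorname{dist}(f^*,h^*)\le\alpha$. Given the past, each query deletes $f^*$ with probability at most $32K\alpha/\Delta=32K/L^B$. Summed over all queries in all phases, this probability is at most
$$32KTq/L^B\le500BL^{2-B}\le1/100 .$$

If $f^*$ survives, no edge joins it to $g_{t+1}$. Then $\operatorname{dist}_Z(g_{t+1},h^*)\le\Delta/8$, and
$$\operatorname{dist}(g_{t+1},h^*)\le\Delta/4+\alpha\le\Delta/2 .$$
This completes the induction.

*Resources.* There are at most $Tq$ queries. Until a failure occurs, each takes at most $32K/\epsilon$ draws in expectation. By Markov's inequality, the total exceeds $3200KTq/\epsilon=L^{O(1)}/\epsilon$ with probability at most $1/100$. Each search in Step 2 solves at most $|F||Z|$ linear programs. The remaining work is polynomial in $|F|$, the number of points drawn, and their bit length. □

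## 2.5 Bibliographic Notes

The use of covers, edges, and halving phases comes from [Das05]. The new ingredient is Lemma 2.1. Its last step is a version of the bottom-vertex triangulation of computational geometry [Cla88]. Enumerating the cells of an arrangement by linear programming is standard [AF96].

# Chapter 3. Regular Distributions That Hide a Cluster

We encode a list of optimization problems in a distribution and prove that it is regular.

## 3.1 Construction

Fix a constant $C\ge32$ and an integer $p\ge1$, to be chosen in Chapter 4. Put
$$\xi:=1/(30C),\qquad c:=7^{-p}.$$
From now on, implicit constants may depend on $C$ and $p$.

A *term* is a conjunction of a list of literals. Repeated and contradictory literals are allowed. A *system* is a nonempty list of terms with $3p$ literals each. Its *value* is the largest fraction of its terms satisfied by one assignment. A system is *low* if its value is at most $\xi c$.

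Given $\epsilon\le c/10$, let $N:=\lfloor c/(5\epsilon)\rfloor$, so that
$$c/(10\epsilon)\le N\le c/(5\epsilon). \tag{3.1}$$
Take $N$ systems on the same $m$ variables, and any dimension
$$d\ge m+\log_2(1/\epsilon)+3p. \tag{3.2}$$

Introduce $\lceil\log_2N\rceil$ new *address* variables, and give the systems distinct binary addresses. Append to each term the literals that spell the address of its system. Every term now has $k:=3p+\lceil\log_2N\rceil\le d$ literals, and no assignment satisfies terms from two different systems.

Add unused variables to make $d$ in all. Identify the literals of variable $i$ with the vectors $\pm e_i\in\mathbb R^d$. For a term $E$, let $z_E$ be the sum of its literals.

Let $\kappa:=1/(12d)$, and let $G$ be the least multiple of $12d$ that is at least $400Cd^3/\epsilon$. The distribution has two parts, each of mass $1/2$.

- **Clusters.** Each system has a cluster of mass $1/(2N)$. To sample it, choose one of its terms $E$ uniformly. Choose $\zeta$ uniformly from $\{1/G,2/G,\dots,\kappa\}^d$, and return
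$$x=\frac{z_E+\zeta}{k-1/2}.$$
Note that $\|\zeta\|_1\le1/12$. The address coordinates make the clusters disjoint.

- **Rails.** Put $e_0:=0$. For $1\le i\le d$ and $0\le j\le d$, rail $(i,j)$ is uniform on the points
$$te_i+\kappa e_j,\qquad t\in\tfrac1G\mathbb Z,\quad|t|\le1+2\kappa .$$
The $d(d+1)$ rails have equal mass. Each has between $2G$ and $3G$ points.

All coordinates are rational numbers with $O(\log(d/\epsilon))$ bits.

**Definition 3.1.** $\mathcal P(d,\epsilon)$ is the family of distributions obtained in this way from systems with at most $(7d)^p$ terms each, of which at most one is not low.

## 3.2 Separators on Clusters and Rails

We first identify the targets used in the lower bound. Let $h_0\equiv-1$. For an assignment $\sigma\in\{\pm1\}^d$, let
$$h_\sigma(x):=\operatorname{sgn}(\lambda\,\sigma\cdot x-1),\qquad\lambda:=1-1/(4d).$$

**Lemma 3.1.** *The separator $h_\sigma$ is negative on every rail. It is positive on a cluster point exactly when $\sigma$ satisfies the corresponding term.*

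*Proof.* Rail points have $\ell_1$ norm at most $1+3\kappa=1+1/(4d)<1/\lambda$. If $\sigma$ satisfies $E$, then
$$\lambda\,\sigma\cdot(z_E+\zeta)\ge\lambda(k-1/12)\ge k-1/3>k-1/2 .$$
Otherwise $\sigma\cdot(z_E+\zeta)\le k-2+1/12$, and the point is negative. □

Call a separator *inner* if $\|v\|_\infty\le|b|$, and *outer* otherwise. An inner separator can cut off no more terms than an assignment can satisfy.

**Lemma 3.2.** *Let $h$ be inner, and let $\sigma:=\operatorname{sgn}(v/b)$ coordinatewise. If $h$ differs from the constant $-\operatorname{sgn}(b)$ on a cluster point, then $\sigma$ satisfies the corresponding term.*

*Proof.* Such a point has $(v/b)\cdot x\ge1$. Hence
$$(v/b)\cdot z_E\ge k-1/2-1/12>k-1 .$$
The left side is a sum of $k$ numbers, one for each literal, and each is at most $1$. All of them must be positive. □

An outer separator is approximately determined by its labels on the rails.

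**Lemma 3.3.** *Let $n_0\ge1$ be an integer with $\omega:=n_0/G\le\kappa$. Suppose $h$ is outer, and $h'\in\mathcal H$ disagrees with $h$ on fewer than $n_0$ points of every rail. Then $\operatorname{dist}(h,h')\le400d^3\omega$.*

*Proof.* Scale $(v,b)$ so that $\|v\|_\infty=1$, and choose $i$ with $|v_i|=1$. We treat $v_i=1$; the other case only reverses the orientation of the rails. Put $v_0=v'_0=0$.

For $j\ne i$, the separator $h$ changes sign on rail $(i,j)$ at $t_j:=b-\kappa v_j$, and $|t_j|\le1+\kappa$. Each of the intervals $[t_j-\omega,t_j)$ and $(t_j,t_j+\omega]$ contains $n_0$ points of the rail. So $h'$ is negative somewhere in the first and positive somewhere in the second.

It follows that $v'_i>0$, and we scale $(v',b')$ so that $v'_i=1$. Then $b'-\kappa v'_j$ is within $\omega$ of $t_j$. Using $j=0$ and then the other values of $j$, we obtain
$$|b-b'|\le\omega,\qquad\|v-v'\|_\infty\le2\omega/\kappa=24d\omega .$$

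On a cluster point, $h$ is the sign of $\phi:=v\cdot(z_E+\zeta)-b(k-1/2)$. Replacing $(v,b)$ by $(v',b')$ changes $\phi$ by at most
$$24d\omega(k+1/12)+\omega k\le27d^2\omega .$$
Disagreement therefore requires $|\phi|\le27d^2\omega$. Given everything except $\zeta_i$, the variable $\phi$ is uniform on $\kappa G$ values spaced $1/G$ apart. So disagreement has conditional probability at most
$$\frac{54d^2\omega G+1}{\kappa G}\le660d^3\omega .$$
On each rail, the fraction of disagreements is at most $\omega/2$. Averaging the two parts proves the lemma. □

## 3.3 Splitting Analysis

**Theorem 3.1.** *Every distribution in $\mathcal P(d,\epsilon)$ is $(\rho,K)$-regular down to $\epsilon/C$, with $\rho=\xi c/(9d^2)$ and $K=20000d^5$.*

*Proof.* Let $\epsilon/C\le\Delta<1$, and let $Q$ be a finite nonempty set of edges longer than $\Delta$. Put $n_0:=\lfloor\Delta G/(400d^3)\rfloor$. By the choice of $G$,
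$$n_0\ge1,\qquad n_0\ge\frac{\Delta G}{800d^3},\qquad\frac{n_0}G\le\kappa .$$
Call an edge a *rail edge* if its endpoints disagree on at least $n_0$ points of some rail. Call it a *cluster edge* otherwise.

*Cluster edges.* By Lemma 3.3, both endpoints of a cluster edge are inner. Their offsets $b$ have the same sign, since otherwise they would disagree on the $2G-1$ points of rail $(1,0)$ with $|t|<1$.

By Lemma 3.2, each endpoint departs from their common constant in at most one cluster. The low clusters thus contribute at most
$$2\cdot\frac{\xi c}{2N}\le10\xi\epsilon\le\Delta/3$$
to the length of the edge. The rails contribute less than $\Delta/3$. So there is a cluster that is not low, and the endpoints disagree on at least a fraction
$$f:=\frac{\Delta/3}{1/(2N)}\ge2\xi c$$
of it. This cluster is the same for all cluster edges.

A random point of this cluster separates, on average, at least a fraction $f$ of the cluster edges. With probability at least $f/2$, it therefore separates at least a fraction $f/2\ge\xi c$. A separated edge is removed by either label. So the points that $\xi c$-split the cluster edges have mass at least $f/(4N)=\Delta/6$.

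*Rail edges.* Put $n_1:=\lceil n_0/2\rceil$. Assign each rail edge to a rail, and name its endpoints $h,h'$, so that $h=+1$ and $h'=-1$ on at least $n_1$ common points of that rail. Each of the sets $\{h=+1\}$ and $\{h'=-1\}$ is a prefix or a suffix of the rail. This sorts the rail edges into $4d(d+1)$ classes. We claim that each nonempty class is $\frac12$-split by $n_1$ points of its rail.

If both sets are prefixes, the first $n_1$ points separate every edge in the class. If both are suffixes, the last $n_1$ points do.

Suppose next that $\{h=+1\}$ is a suffix starting at position $\ell$, and $\{h'=-1\}$ is a prefix. The prefix then extends at least to position $\ell+n_1-1$. Let $\ell^*$ be a median of the values of $\ell$ in the class, attained by some edge. Consider any point at a position from $\ell^*$ to $\ell^*+n_1-1$. The label $-1$ removes all edges with $\ell\le\ell^*$, and the label $+1$ removes all edges with $\ell\ge\ell^*$. The remaining case is symmetric, which proves the claim.

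Each rail point has mass at least $1/(12d^2G)$. So these $n_1$ points have mass at least $\Delta/(19200d^5)$.

*Conclusion.* Counting the cluster edges as one more class, there are at most $9d^2$ classes. Apply the relevant bound to the largest one. □

## 3.4 Discussion

Theorems 2.1 and 3.1 show that $\mathcal P(d,\epsilon)$ can be learned with
$$O(d^3\log d\,\log(1/\epsilon))\ \text{ labels and }\ \mathrm{poly}(d)/\epsilon\ \text{ unlabeled points}. \tag{3.3}$$
Here we used $\log_2(1/\epsilon)\le d$.

The construction also shows, without any complexity assumption, that the exponential in Corollary 2.1 is needed. Choose $p$ with $(7/8)^p\le\xi$. Let every system list all $8^p$ assignments to $3p$ variables, so that every system is low. Each cluster point is then labeled positive by some $h_\sigma$ within distance $\epsilon$ of $h_0$. Hence $\theta(h_0)\ge1/(2\epsilon)$, while (3.2) permits $1/\epsilon=\Omega(2^d)$ and $L=\mathrm{poly}(d)$.

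# Chapter 4. Reduction from Satisfiability

We turn any learner that requests a small multiple of $1/\epsilon$ labels into an algorithm for satisfiability.

## 4.1 Introduction

We use three known results.

**Short PCPs** [Din07]. There is a constant $\gamma_0\in(0,1)$ and a polynomial-time map from Boolean circuits of size $s$ to 3-CNF formulas with at most $m(s)=s\cdot\mathrm{polylog}(s)$ variables and clauses. Satisfiable circuits give satisfiable formulas. Unsatisfiable circuits give formulas in which every assignment violates at least a fraction $\gamma_0$ of the clauses. We take $m(s)$ nondecreasing and at least $s$.

**Isolation** [VV86]. Suppose a formula on $n$ variables is satisfiable. Add the constraint that a pairwise independent hash, of random output length, vanishes on the assignment. With probability $\Omega(1/n)$, exactly one satisfying assignment remains. Affine Toeplitz maps over $\mathrm{GF}(2)$ are pairwise independent, and fast polynomial multiplication computes them with circuits of size $n\cdot\mathrm{polylog}(n)$ [Sch77].

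**Sparsification** [IPZ01]. The randomized exponential time hypothesis (rETH) states that, for some $\eta>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $2^{\eta n}$. It implies that no such algorithm decides formulas with $s$ clauses in time $2^{o(s)}$.

Now fix $p$ so that $(1-\gamma_0)^p\le\xi$. We convert a circuit into a system as follows. Apply the PCP map. For each clause, list the seven terms that specify the truth values of its three literals and make the clause true. The system consists of the conjunctions of all ordered $p$-tuples from this list.

An assignment that satisfies a fraction $f$ of the clauses satisfies a fraction $(f/7)^p$ of the resulting terms. A satisfiable circuit therefore gives a system of value $c$, and an unsatisfiable circuit gives a low system.

## 4.2 Algorithm

Let $\mathsf A$ learn every distribution in $\mathcal P(d,\epsilon)$ to accuracy $\epsilon$, with budget at most $c/(120\epsilon)$. By (3.1), its budget is at most $N/12$. A run of $\mathsf A$ *touches* a cluster if it requests a label there.

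> **Algorithm 4.1 (Prefix Pruning)**
>
> Input: a circuit $\Phi$ of size $s$ with $n\le s$ inputs.
>
> Initialize: a list containing only the empty string.
>
> Repeat $n$ times:
>
> 1. Replace each string in the list by its two one-bit extensions.
> 2. For each string, fix the corresponding initial inputs of $\Phi$, and convert the resulting circuit into a system. Add systems consisting of one contradictory term until there are $N$.
> 3. Build the distribution of Section 3.1. Run $\mathsf A$ on it independently $r:=\lceil18\ln(2n)\rceil$ times, answering $-1$ to every query.
> 4. Keep the strings whose clusters were touched in at least $r/6$ runs.
>
> Return: a string in the list that satisfies $\Phi$, if there is one.

Each run of $\mathsf A$ is stopped if it exceeds its budget or its time bound.

## 4.3 Correctness Analysis

**Lemma 4.1.** *Suppose that one system has value $c$ and the others are low. When every query is answered $-1$, a run of $\mathsf A$ touches the cluster of that system with probability at least $1/3$.*

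*Proof.* Let $\sigma$ attain the value $c$ and spell the address of the system. By Lemma 3.1, $h_\sigma$ and $h_0$ differ only in its cluster, and
$$\operatorname{dist}(h_\sigma,h_0)=c/(2N)>2\epsilon .$$
Run $\mathsf A$ on both targets with the same samples and random bits. With probability at least $1/3$, both runs succeed, so their outputs differ. The two runs are identical until the cluster is touched. Hence the run on $h_0$ must touch it. □

**Lemma 4.2.** *Suppose (3.2) holds with $m=m(s)$, and $\mathsf A$ runs in time $t$. Then Algorithm 4.1 runs in time $\mathrm{poly}(d,1/\epsilon,t)$. If $\Phi$ has exactly one satisfying assignment, the algorithm finds it with probability at least $1/2$.*

*Proof.* Each run touches at most $N/12$ clusters, so Step 4 keeps at most $N/2$ strings. Thus Step 1 never produces more than $N$. Each system has at most $(7d)^p$ terms, and the distribution can be sampled efficiently from them. This gives the time bound.

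Suppose the list contains a prefix of the satisfying assignment. After Step 1, exactly one string is such a prefix. Its system has value $c$, and all the others are low. The distribution therefore belongs to $\mathcal P(d,\epsilon)$.

By Lemma 4.1 and Hoeffding's inequality, this string is discarded with probability at most $e^{-r/18}\le1/(2n)$. A union bound over the $n$ rounds finishes the proof. □

## 4.4 Label Complexity Analysis

**Theorem 4.1.** *Assume rETH. Fix a rational $\gamma\in(0,1)$, and put $\epsilon_d:=2^{-\lfloor d^{1-\gamma}\rfloor}$. No learner with running time $2^{O(d^{1-\gamma})}$ and budget at most $c/(120\epsilon_d)$ learns every distribution in $\mathcal P(d,\epsilon_d)$ to accuracy $\epsilon_d$ for all large $d$.*

*Algorithm 2.1 learns the same distributions with $\mathrm{polylog}(1/\epsilon_d)$ labels and $\mathrm{polylog}(1/\epsilon_d)/\epsilon_d$ unlabeled points.*

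*Proof.* Suppose such a learner exists, and take a 3-CNF formula with $s$ clauses. Isolation produces a circuit $\Phi$ of size $s'=s\cdot\mathrm{polylog}(s)$. Set $d:=2m(s')=s\cdot\mathrm{polylog}(s)$. For large $s$, we have $\epsilon_d\le c/10$, and (3.2) holds.

By Lemma 4.2, Algorithm 4.1 takes time $2^{O(d^{1-\gamma})}=2^{o(s)}$. If the formula is satisfiable, it finds a satisfying assignment with probability $\Omega(1/s)$. It never returns an incorrect one. Repeating $O(s)$ times contradicts rETH.

The second statement is (3.3), since $d=\mathrm{polylog}(1/\epsilon_d)$. □

At this accuracy, time $2^{O(d^{1-\gamma})}$ includes time $2^{d^{1-\gamma}}\mathrm{poly}(d,1/\epsilon)$. A weaker assumption already excludes any improvement in the exponent of $1/\epsilon$.

**Theorem 4.2.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and fix $a>0$ and $\gamma\in(0,1)$. No learner with running time $\mathrm{poly}(d,1/\epsilon)$ and budget $d^a(1/\epsilon)^{1-\gamma}$ learns every distribution in $\mathcal P(d,\epsilon)$ to accuracy $\epsilon$, for all $d$ and $\epsilon$.*

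*Proof.* Choose $\Phi$ and $d$ as in the previous proof, and put $\epsilon:=d^{-\lceil(a+1)/\gamma\rceil}$. For large $d$, condition (3.2) holds, and the budget is at most $1/(d\epsilon)\le c/(120\epsilon)$. Lemma 4.2 and isolation then decide 3-SAT in randomized polynomial time with one-sided error. □

## 4.5 Discussion

The reduction uses only the queries of the learner. Both lower bounds therefore hold even if the learner may spend unlimited time after its last query. They also hold if it receives the full description of the distribution and may query any point of its support.

On $\mathcal P(d,\epsilon)$, the parameters $1/\rho$, $K$, and $\log(1/\epsilon)$ are polynomial in $d$, and $\theta\le1/\epsilon$. So unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner has a label bound of the form
$$\mathrm{poly}\big(d,1/\rho,K,\log(1/\epsilon)\big)\cdot\theta^{1-\gamma}.$$
CAL achieves a bound linear in $\theta$ in polynomial time [Hsu10, Theorem 3.1]. A good splitting index thus removes the dependence on $\theta$ for an unrestricted learner, but does not lower its exponent for an efficient one.

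Three limitations remain. The hard distributions are artificial. They are shown to be regular down to $\epsilon/C$ for any fixed $C$, and not at all smaller scales. Finally, when $K$ is as large as a power of $1/\epsilon$, the time bound in Theorem 2.1 is no better than that of covering the whole class.

## 4.6 Bibliographic Notes

Listing the accepting views of a PCP is the device of [FGLSS96]. Searching for a witness while keeping a list of partial assignments short goes back to work on sparse NP-complete sets [Mah82]. Packing many instances into few variables follows the compositions used in kernelization lower bounds [BDFH09]. The additions here are the use of label queries to prune the list, and the rails that make the whole class splittable without revealing the important cluster.

# Appendix A. Deviation Bounds

Sauer's lemma bounds the number of linear labelings of $n$ points by $(n+1)^{d+1}$. The family $\mathcal A$ therefore induces $(n+1)^{O(d)}$ subsets of them. The relative deviation inequalities of Vapnik and Chervonenkis, as stated in [Hsu10, Lemma A.2], give the following.

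**Lemma A.1.** *There is a universal constant $C_0$ with the following property. Let $\alpha,\eta\in(0,1)$, and let $\mu_n$ be the empirical measure of $n=\lceil C_0(d/\alpha)\ln(2d/(\alpha\eta))\rceil$ independent draws from a distribution $\mu$. With probability at least $1-\eta$, every $A\in\mathcal A$ satisfies*
$$\mu_n(A)\le2\mu(A)+\alpha\qquad\text{and}\qquad\mu(A)\le2\mu_n(A)+\alpha .$$

**Lemma A.2.** *For $\alpha\in(0,1)$, every $V\subseteq\mathcal H$ contains a set of $(2d/\alpha)^{O(d)}$ hypotheses such that each member of $V$ is within distance $\alpha$ of one of them.*

*Proof.* Fix a sample from $\mathcal D$ that satisfies Lemma A.1 with $\eta=1/2$. Keep one member of $V$ for each labeling of this sample that $V$ induces. □
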